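\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vP}{v_{\mathrm P}}
\newcommand{\vC}{v_{\mathrm C}}
\newcommand{\Gam}{\overline{\Gamma}{}^{*}}

\begin{document}

\title[Undecidability in Multi-Hop Networked Control]{Undecidability of Stabilization over Finite-Rate Multi-Hop Networks with Malicious Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stabilization of a noise-free scalar linear plant over an acyclic network with finite-rate links is studied. Packet losses are detected and acknowledged, and relays may store and encode data. When the losses are random and have well-defined ratios, a minimum cut gives the data-rate threshold. We show that no exact algorithmic test exists when the losses are caused by an attacker whose activity is bounded only in the long-run average. For every fixed rational $w\in(0,1)$, it is undecidable whether a given plant can be driven to zero almost surely, over a given network, against all attacks of ratio less than $w$. This holds with one sensor, one controller, and one attacker who reaches four links under a common budget. For a two-dimensional plant with two sensors, one attacked link suffices to make a corresponding threshold question undecidable. The proof bounds the gap between the threshold and the minimum cut, from both sides, by a distance to the cone of entropy vectors, and then applies a theorem of Yashfe.
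\end{abstract}

\maketitle

\section{Introduction}

In many networked control systems, measurements reach the controller through a number of relays. Each link carries a limited number of bits and may lose packets. The basic question for the designer is which plants can be stabilized over such a network.

For nonmalicious failures, this question has explicit answers. Over a single link, the threshold is reached when the average number of delivered bits equals the sum of the logarithms of the moduli of the unstable eigenvalues \cite{tm,ms}. For networks with random packet losses, cut conditions describe the capacity \cite{dana}, and they also describe stabilizability with real-valued packets \cite{gupta}.

Packets may also be removed by jammers and malicious routers. Such attacks are commonly described by a bound on their average duration \cite{dt,cih17}. Cetinkaya, Ishii, and Hayakawa \cite{cih} brought this description to multi-hop networks. They identified the central problem as finding a nonconservative characterization of the network that allows dependent failures and coordinated attacks. Their stability conditions are sufficient and concern real-valued packets. Finite data rates under attacks or worst-case erasures have been treated for a single link in \cite{feng,saberi}.

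Our goal in this paper is to show that, for links of finite rate, an exact characterization cannot be turned into an algorithm. We consider a scalar plant without disturbance and one attacker who may block any of four designated links whenever it is active. Theorem~\ref{thm:main} states that stabilizability against all attacks of ratio less than $w$ is undecidable, however small the rational number $w>0$ is. On the networks in the proof, the plant is always stabilizable under random losses of the same ratios. Random and malicious failures therefore cannot be merged into a single failure ratio in an exact theory. We also show that on one fixed graph the threshold is not the minimum of finitely many linear functions of the link rates, and that binary linear relays can be strictly suboptimal.

In the literature, hardness results of this kind come from network coding. Chan and Grant \cite{cg} encoded entropy vectors in networks with many receivers, and Li \cite{li} proved that solvability of such networks is undecidable. Yashfe \cite{yashfe} proved that membership in the closed cone of entropy vectors is undecidable. Recent work treats unconditional information inequalities and index coding \cite{bag}, as well as Gaussian networks \cite{gauss}. Control with several loops inherits the difficulty of multiple-unicast coding \cite{ps}. With one source and one sink, hardness is known for an attacker who can alter the contents of packets \cite{hhlk}. The setting here has a single loop, no interference between links, and no undetected errors. For a single message, detected link failures are handled optimally by linear codes and minimum cuts \cite{km}.

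Our approach rests on a feature of the attack classes of \cite{cih}: an attacker who stays silent accumulates budget for a long burst. A controller must receive the digits of the state in order and on time \cite{sm}. We show that the threat of a burst forces a near-optimal protocol to move some digits through the network well before they are due, while other digits cross the same links at the last moment. One control loop thus produces two interfering flows, even in a run where the burst never comes. This mechanism is the new ingredient. The circuit in which the two flows meet adapts the two-unicast constructions of \cite{katw,fc}, and the use of link rates to specify an entropy vector follows \cite{cg}. That deadlines can make coding useful for a single flow was observed in \cite{wc}.

The paper is organized as follows. Section~\ref{sec:model} describes the control problem and the case of random failures. Section~\ref{sec:net} presents the networks, the main results, and a stabilizing protocol. Section~\ref{sec:conv} proves the necessary condition, and Section~\ref{sec:two} treats two sensors and one attacked link. We give examples in Section~\ref{sec:ex} and conclude in Section~\ref{sec:concl}.

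Logarithms are to base $2$. We write $H$ for entropy, $I$ for mutual information, and $\oplus$ for bitwise addition modulo $2$. The letters $\alpha$ and $\beta$ denote nonempty subsets of $[n]=\{1,\dots,n\}$.

\section{Finite-Rate Control over Multi-Hop Networks}\label{sec:model}

Consider the plant
\begin{equation}\label{eq:plant}
x(t+1)=\lambda x(t)+u(t),\qquad |\lambda|>1,\qquad \gamma\triangleq\log|\lambda| .
\end{equation}
A \emph{network} $G$ is a finite directed acyclic graph with a plant node $\vP$, a controller node $\vC$, a positive integer rate $R_e$ for each link $e$, and a set of \emph{exposed} links. In each slot $t=0,1,\dots$, the nodes act in a topological order, and each link $e$ carries a packet of $R_e$ bits. The packet arrives in the same slot if the failure indicator $l_e(t)$ is $0$. It is replaced by an erasure mark if $l_e(t)=1$.

A \emph{protocol} is a set of measurable rules for choosing the packets and the input. The packets of a node may depend on everything it has received, on the failure indicators of all links in earlier slots, and on a random seed shared by all nodes. The plant node also knows $x(0),\dots,x(t)$. The controller node chooses $u(t)$ from the same kind of information as a relay. Our negative results hold for all such protocols. The protocols that we construct are deterministic, and each node uses acknowledgments only for its own outgoing links.

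\begin{definition}
The plant is \emph{stabilizable} against a class of failure processes if there is a protocol under which $x(t)\to0$ almost surely, for every $x(0)\in\mathbb R$ and every failure process in the class.
\end{definition}

Under an attack, only exposed links fail. The attacker may block any subset of them in a slot, and its activity indicator is $l(t)\triangleq\bigvee_e l_e(t)$. We constrain $l$ by the classes of \cite{cih}, which allow dependence on the state.

\begin{definition}
For $\rho\in[0,1]$ and $\kappa\ge0$, let
\begin{align*}
\Lambda_\rho&\triangleq\Big\{l:\ \sum_{k=1}^\infty\mathbb P\Big[\sum_{t<k}l(t)>\rho k\Big]<\infty\Big\},\\
\Pi_{\kappa,\rho}&\triangleq\Big\{l:\ \sum_{t<k}l(t)\le\kappa+\rho k\ \text{for all $k$, almost surely}\Big\}.
\end{align*}
The \emph{attacks of ratio less than $w$} form the class $\Lambda_{<w}\triangleq\bigcup_{\rho<w}\Lambda_\rho$. The \emph{threshold} $C(G,w)$ is the supremum of $\gamma$ over the plants that are stabilizable over $G$ against $\Lambda_{<w}$, or $0$ if there are none.
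\end{definition}

We write $\mathcal L_\rho$ for the set of deterministic attacks in $\Pi_{0,\rho}$ that block all exposed links whenever they are active. Note that $\mathcal L_\rho\subset\Lambda_\rho$.

For comparison, we first record the situation for random failures. It is a standard consequence of the max-flow min-cut theorem. The failures on different links may depend on each other.

\begin{proposition}\label{prop:random}
Suppose that the failures are generated independently of $x(0)$ and the seed, and that $\frac1k\sum_{t<k}l_e(t)\to\rho_e$ almost surely, with constants $\rho_e$. Let $C_{\mathrm{cut}}$ be the minimum cut between $\vP$ and $\vC$ for the capacities $(1-\rho_e)R_e$. Then the plant is stabilizable if $\gamma<C_{\mathrm{cut}}$, and it is not stabilizable if $\gamma>C_{\mathrm{cut}}$.
\end{proposition}

The proof uses two technical lemmas that are needed again later. They are proved in the Appendix.

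Divide time into consecutive blocks, where block $L=1,2,\dots$ has $L$ slots and starts at time $t_L$. A \emph{stage with service function $\mu$} is a first-in first-out queue of bits that operates as follows. In block $L$, it removes either all bits waiting at time $t_L$, or at least $\mu(t_{L+1})-\mu(t_L)-\varepsilon_L$ of them. It delivers these bits in order within a fixed number of blocks. The function $\mu$ may depend on the failures, but its increments lie in a fixed interval $[0,\bar R]$. The sequence $0\le\varepsilon_L=o(L)$ is deterministic.

A link with acknowledgments is a stage in which $\mu$ grows by $R_e$ in each successful slot. In each block the sender transmits a header of $O(\log L)$ bits, giving the number of bits offered, and then these bits. It repeats lost packets, and whatever has not been delivered by the end of the block stays in the queue.

\begin{lemma}\label{lem:queue}
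Let $n_{\mathrm{in}}(t)$ and $n_{\mathrm{out}}(t)$ count the bits that have entered a stage and have been delivered by it before slot $t$. There is a deterministic nondecreasing function $\psi(t)=o(t)$ such that
\[
n_{\mathrm{out}}(t)\ge\min_{0\le t'\le t}\{n_{\mathrm{in}}(t')+\mu(t)-\mu(t')\}-\psi(t).
\]
\end{lemma}

\begin{lemma}\label{lem:streams}
Suppose that the network conveys finitely many streams of arbitrary bits in order from $\vP$ to $\vC$, and delivers $n_i(t)$ bits of stream $i$ before slot $t$. Let $\bar n_i$ be deterministic functions with $\sum_i\bar n_i(t)-\gamma t\to\infty$. Suppose that under each failure process in a class, almost surely, $n_i(t)\to\infty$ and $n_i(t)\ge\bar n_i(t)$ for all large $t$. Then the plant is stabilizable against this class.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $\gamma<C_{\mathrm{cut}}$. Choose paths with positive flows $\phi_i$ that satisfy $\sum_i\phi_i>\gamma$ and leave slack on every link they use. On each link, reserve for each path a periodic subset of the successfully delivered bit positions, with long-run rate at least $\phi_i$. By Lemma~\ref{lem:queue}, path $i$ delivers at least $\phi_it-o(t)$ bits. Lemma~\ref{lem:streams} applies with $\bar n_i(t)=(1-\epsilon)\phi_it$ and small $\epsilon>0$.

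Now let $\gamma>C_{\mathrm{cut}}$, and fix the failures and the seed. The inputs before time $t$ are determined by the packets that have crossed a minimum cut, so they take at most $2^{C_{\mathrm{cut}}t+o(t)}$ values. Each value gives $|x(t)|\le1$ only on an interval of initial states of length $2^{1-\gamma t}$. Hence, for $x(0)$ uniform on $[0,1)$, we have $\mathbb P[|x(t)|\le1]\to0$.
\end{proof}

\section{Malicious Packet Drops and the Cone of Entropy Vectors}\label{sec:net}

The \emph{entropy vector} of finite-valued random variables $\xi_1,\dots,\xi_n$ has the coordinates $H((\xi_i)_{i\in\alpha})$. The closure $\Gam_n$ of the set of entropy vectors is a convex cone \cite{yeung}. Our undecidability statements rely on the following result.

\begin{theorem}[{\cite[Theorem~1]{yashfe}}]\label{thm:yashfe}
No algorithm decides, given $n$ and an integer vector $h$, whether $h\in\Gam_n$.
\end{theorem}

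We measure the distance of $h$ from the cone by $\delta(h)\triangleq\min_{g\in\Gam_n}\|h-g\|_\infty$.

\subsection{Network Construction}

Fix a rational $w\in(0,1)$ and put $\sigma\triangleq1-w$. Let $h=(h(\alpha))_\alpha$ be a vector of positive integers. The network $G_h$ has nodes $a_\alpha$ and $b_\alpha$ for every $\alpha$. A \emph{test} consists of a subset of $[n]$ and two of these nodes. We use the tests
\begin{equation}\label{eq:tests}
(\{i\},a_\alpha,a_{\{i\}})\ \text{ for all $\alpha$ and $i\in\alpha$},\qquad(\alpha,a_\alpha,b_\alpha)\ \text{ for all $\alpha$}.
\end{equation}
List them as $(\beta_k,v_{2k-1},v_{2k})$, $k=1,\dots,J/2$, and define
\[
c_{2k-1}=c_{2k}\triangleq h(\beta_k),\qquad r\triangleq\sum_{j=1}^Jc_j,\qquad\gamma_h\triangleq(1+2\sigma)r .
\]
Note that $r\ge2\max_\alpha h(\alpha)$. We call $h$ \emph{admissible} if $\sigma r$ and $r/\sigma$ are integers. Every positive rational vector has an admissible multiple.

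The other nodes are $\vP,\vC,p,q,q',f$, the nodes $y_1,\dots,y_{J+1}$, and the nodes $z_j,d_j$ for $j\le J$. Table~\ref{tab:links} lists all links. The first four are exposed. Those below the middle line form the \emph{core}. We write $O=(O_1,\dots,O_J)$ for the bundle of core links entering $\vC$, which has total rate $r$.

\begin{table}[ht]
\caption{The links of $G_h$. Unless stated otherwise, $1\le j\le J$.}\label{tab:links}
\begin{tabular}{llll}
\toprule
Name & Link & Rate & Exposed\\
\midrule
$A$ & $(\vP,p)$ & $r$ & yes\\
$B$ & $(\vP,q)$ & $r/\sigma$ & yes\\
$N$ & $(\vP,\vC)$ & $r$ & yes\\
$E$ & $(y_{J+1},f)$ & $r$ & yes\\
$D$ & $(f,\vC)$ & $\sigma r$ & \\
\midrule
$Q$ & $(q,q')$ & $r$ & \\
 & $(p,y_1)$, and $(q',y_j)$ for $j\le J+1$ & $r$ & \\
$U_\alpha$ & $(p,a_\alpha)$ & $h(\alpha)$ & \\
 & $(a_{\{i\}},b_\alpha)$ for $i\in\alpha$ & $h(\{i\})$ & \\
$Z_j$ & $(y_j,z_j)$ & $c_j$ & \\
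 & $(z_j,y_{j+1})$ and $(z_j,d_j)$ & $c_j$ & \\
bypass $k$ & $(y_{2k-1},y_{2k+1})$ for $k\le J/2$ & $r-c_{2k}$ & \\
$V_j$ & $(v_j,d_j)$ & $c_j$ & \\
$O_j$ & $(d_j,\vC)$ & $c_j$ & \\
\bottomrule
\end{tabular}
\end{table}

In the intended operation, the data of $p$ travel along the chain $y_1,\dots,y_{J+1}$ and leave through $E$ and $D$. The data of $q$ are added to them on the links $Z_j$ and leave through $O$. The node $d_j$ can separate the two only if $V_j$ supplies the part of the data of $p$ that is present on $Z_j$.

\begin{remark}\label{rem:cut}
If the exposed links have failure ratio $w$ and the others do not fail, then $C_{\mathrm{cut}}=\gamma_h$ for every $h$. The cut $\{A,B,N\}$ has this value. For a matching flow, let $\alpha$ maximize $h$, and choose $j$ with $v_j=a_\alpha$ and $c_j=h(\alpha)$. Send $\sigma r$ over $N$. From $p$, send $\sigma(r-c_j)$ along the bypasses and $\sigma c_j$ through $a_\alpha$ and $d_j$. From $q'$, fill the remaining capacity of $O$ through the links $Z_1,\dots,Z_J$, and send $\sigma c_j$ directly to $y_{J+1}$.
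\end{remark}

\subsection{Bounds on the Threshold}

The next result shows that, under attacks, the threshold depends on a property of $h$ that the minimum cut does not detect.

\begin{theorem}\label{thm:bounds}
Let $h$ be admissible, and consider the plant \eqref{eq:plant} with the network $G_h$.
\begin{enumerate}
\item[(i)] If $\gamma\le\gamma_h-r\delta(h)$, then the plant is stabilizable against $\Lambda_{<w}$. If the inequality is strict, it is also stabilizable against $\Lambda_w$ and against $\Pi_{\kappa,w}$ for every $\kappa$.
\item[(ii)] If for each $\rho<w$ the plant is stabilizable against $\mathcal L_\rho$, then
\[
\gamma\le\gamma_h-\frac{w\sigma}{45n}\,\delta(h).
\]
\end{enumerate}
In particular, $C(G_h,w)=\gamma_h$ if and only if $h\in\Gam_n$.
\end{theorem}

Part (i) is proved below and part (ii) in Section~\ref{sec:conv}. Together they yield our main result.

\begin{theorem}\label{thm:main}
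Fix a rational $w\in(0,1)$. No algorithm decides, given an integer $\lambda\ge2$ and a network with four exposed links, whether the plant \eqref{eq:plant} is stabilizable against $\Lambda_{<w}$.
\end{theorem}

\begin{proof}
We reduce from the problem in Theorem~\ref{thm:yashfe}. Set $h(\emptyset)=0$. If $h$ is not monotone and submodular, then $h\notin\Gam_n$. Otherwise, an index $i$ with $h(\{i\})=0$ has no effect on any value of $h$. It corresponds to a constant variable and can be deleted. If no index remains, then $h=0\in\Gam_n$. We may therefore assume that $h$ is positive and, after scaling, admissible.

Take the network $G_h$ and $\lambda=2^{\gamma_h}$. By Theorem~\ref{thm:bounds}, this plant is stabilizable against $\Lambda_{<w}$ if and only if $\delta(h)=0$.
\end{proof}

The direct link $N$ lies in every cut. Thus, by Remark~\ref{rem:cut} and Proposition~\ref{prop:random}, every plant in this reduction is stabilizable when the exposed links fail randomly with given ratios below $w$.

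\begin{remark}
The same instances settle two related questions. First, it is undecidable whether the supremum of the ratios $\rho$ for which a given plant is stabilizable against $\Lambda_\rho$ is at least $w$. Second, for each of the classes $\Lambda_w$ and $\Pi_{\kappa,w}$, it is undecidable whether all plants with $\gamma$ below a given integer are stabilizable. For these two classes we do not claim undecidability for an individual plant.
\end{remark}

\subsection{A Stabilizing Protocol}

We first construct a code for the core, using type classes as in \cite{cy}. Let $\theta\triangleq1/(1+\delta(h))$.

\begin{lemma}\label{lem:code}
Let $0<\theta'<\theta$. For all large $L$, there is a code that sends one message of $LR_e$ bits over each core link $e$ and conveys simultaneously, without error, any word of $\lfloor\theta'rL\rfloor$ bits from $p$ to $y_{J+1}$ and any word of $rL$ bits from $q$ to $\vC$.
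\end{lemma}

\begin{proof}
Take $g_0\in\Gam_n$ with $\|g_0-h\|_\infty=\delta(h)$. Since $1\le h(\alpha)\le r-1$ and $\theta\delta(h)=1-\theta$,
\[
0\le h(\alpha)-\theta g_0(\alpha)\le(1-\theta)(h(\alpha)+1)\le(1-\theta)r .
\]
The inequalities $0\le h(\alpha)-sg_0(\alpha)\le(1-s)r$ are affine in $s$. They hold at $s=\theta$ and are strict at $s=0$, so they are strict at $s=\theta'$. Hence some entropy vector $g$ close to $\theta'g_0$ satisfies
\begin{equation}\label{eq:g}
h(\alpha)-(1-\theta')r<g(\alpha)<h(\alpha)\quad\text{for all }\alpha .
\end{equation}

Choose joint types with denominator $L$ that converge to a distribution with entropy vector $g$. Let $\mathcal T$ be the set of tuples $\zeta=(\zeta_1,\dots,\zeta_n)$ of sequences of length $L$ with this type. The projection $\zeta_\alpha=(\zeta_i)_{i\in\alpha}$ takes $2^{Lg(\alpha)+o(L)}$ values. All its fibers have the same size, because permutations of the $L$ positions act transitively on $\mathcal T$. By \eqref{eq:g}, the values of $\zeta_\alpha$ can be given distinct labels $\langle\zeta_\alpha\rangle$ of $Lh(\alpha)$ bits.

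Represent the word of $p$ by a pair $(\zeta,m)$ with $\zeta\in\mathcal T$ and $1\le m\le\lceil2^{\theta'rL}/|\mathcal T|\rceil$. For any $\beta$, the pair is specified by $\zeta_\beta$ and a \emph{remainder} of
\[
L\big(\max\{\theta'r,\,g([n])\}-g(\beta)\big)+o(L)
\]
bits. For large $L$ this is at most $L(r-h(\beta))$, by \eqref{eq:g} and $r\ge h([n])+h(\beta)$.

Node $p$ sends its word to $y_1$ and sends $\langle\zeta_\alpha\rangle$ to $a_\alpha$. Each $a_{\{i\}}$ forwards its label to the nodes $b_\alpha$ with $i\in\alpha$. By \eqref{eq:tests}, both nodes of test $k$ can now compute $\langle\zeta_{\beta_k}\rangle$, and they send it over $V_{2k-1}$ and $V_{2k}$.

The word of $q$ is split into pieces $Y_j$ of $Lc_j$ bits and is passed through $q'$ to all nodes $y_j$. Suppose that $y_{2k-1}$ knows the word of $p$. It sends the remainder for $\beta_k$ over bypass $k$, and it sends $\langle\zeta_{\beta_k}\rangle\oplus Y_{2k-1}$ over $Z_{2k-1}$. Each $z_j$ copies its input to both outputs. Node $y_{2k}$ removes $Y_{2k-1}$ and sends $\langle\zeta_{\beta_k}\rangle\oplus Y_{2k}$. Node $y_{2k+1}$ removes $Y_{2k}$ and recovers the word of $p$. By induction, this word reaches $y_{J+1}$. Finally, $d_j$ adds its two inputs and sends the result $Y_j$ to $\vC$.
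\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}\,\textup{(i)}]
Letting $\theta'$ increase slowly to $\theta$, we obtain codes of all large lengths $L$ in which the word of $p$ has $\theta rL-o(L)$ bits. We start the code of length $L$ in block $L$. The $i$th node in a topological order sends its messages for this code during block $L+i$, so different codes never compete for a link. Each word begins with a header stating how many data bits it contains. The core then provides two stages: one from $p$ to $y_{J+1}$ with service function $\theta rt$, and one from $q$ to $\vC$ with service function $rt$.

Let $\nu(t)$ be the number of slots before $t$ in which the attacker is inactive. The links $E$ and $D$ are stages with service functions $r\nu(t)$ and $\sigma rt$. Let $\psi$ be as in Lemma~\ref{lem:queue} for all four stages. If $l\in\Lambda_\rho$ with $\rho\le w$, the Borel--Cantelli lemma gives an almost surely finite $\kappa$ with
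\begin{equation}\label{eq:nu}
\nu(t)\ge(1-\rho)t-\kappa\ge\sigma t-\kappa\quad\text{for all }t.
\end{equation}
For $l\in\Pi_{\kappa,w}$, this holds with $\rho=w$ by definition.

The plant node sends three streams over $A$, $B$, and $N$, repeating lost packets. Before slot $t$, at least $r\nu(t)$ bits of the first stream reach $p$. By Lemma~\ref{lem:queue}, at least $\theta r\nu(t)-\psi(t)$ of them reach $y_{J+1}$, and at least $\theta r\nu(t)-2\psi(t)$ reach $f$. At least $r\nu(t)/\sigma$ bits of the second stream reach $q$. Another application of the lemma, with \eqref{eq:nu}, bounds the counts at $\vC$:
\begin{align*}
n_A(t)&\ge\theta\sigma rt-3\psi(t)-r\kappa,\\
n_B(t)&\ge rt-\psi(t)-r\kappa/\sigma,\\
n_N(t)&\ge(1-\rho)rt-r\kappa .
\end{align*}

For every $\rho<w$, these counts eventually exceed
\[
\bar n_A=\theta\sigma rt-3\psi(t)-\sqrt t,\quad\bar n_B=rt-\psi(t)-\sqrt t,\quad\bar n_N=\sigma rt+4\psi(t)+3\sqrt t .
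\]
These functions do not depend on $\rho$. Their sum is $(\gamma_h-(1-\theta)\sigma r)t+\sqrt t$, and $(1-\theta)\sigma\le\delta(h)$. Lemma~\ref{lem:streams} gives the first claim. For the second claim, take $\bar n_N=\sigma rt-\sqrt t$ instead.
\end{proof}

\section{Necessary Conditions under the Threat of an Attack}\label{sec:conv}

In this section we prove Theorem~\ref{thm:bounds}\,(ii), and we assume its hypothesis throughout. The attack $l(t)=\lfloor\rho(t+1)\rfloor-\lfloor\rho t\rfloor$ belongs to $\mathcal L_\rho$. Proposition~\ref{prop:random} and the cut $\{A,B,N\}$ give $\gamma\le(1-\rho)\gamma_h/\sigma$. Letting $\rho\to w$, we obtain $\gamma\le\gamma_h$.

Let $x(0)$ be uniform on $[0,1)$ and independent of the seed. All entropies below are conditional on the seed. Let $M_t$ consist of the first $\gamma_ht$ binary digits of $x(0)$, so that $H(M_t)=\gamma_ht$. For a link $X$, we write $X(t)$ for the symbol received in slot $t$, and $X^t$ for the symbols received in slots $0,\dots,t-1$. Under a deterministic attack, $H(X^t)$ is at most $t$ times the rate of $X$.

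\subsection{Constraints on a Single Run}

The first lemma turns the requirements of several different attacks into constraints on one run.

\begin{lemma}\label{lem:run}
Let $\epsilon>0$. There exist one of the assumed stabilizing protocols, a deterministic attack, and a positive integer $T$ with the following properties. The numbers $S\triangleq\sigma T$ and $T/\sigma$ are integers. With $\Delta\triangleq(\gamma_h-\gamma+\epsilon)T/\sigma$, the resulting run satisfies, for $t\in\{S,T\}$,
\begin{align}
H(M_{t/\sigma}\mid A^t,B^t,N^t)&\le\Delta,\label{eq:s1}\\
H(M_{t/\sigma}\mid O^t,E^t,N^t)&\le r(t/\sigma-t)+\Delta,\label{eq:s2}\\
H(M_T\mid O^T,D^T,N^T)&\le\Delta .\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Let $R_{\mathrm a}$ be the total rate of the exposed links. Choose $\rho<w$ and $\eta>0$ with $(w-\rho)R_{\mathrm a}+\eta\gamma_h<\epsilon$, and take a protocol that stabilizes against $\mathcal L_\rho$.

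The set $\mathcal L_\rho$ is compact in the product topology. For each $k$, consider the subset of attacks under which
\begin{equation}\label{eq:baire}
\mathbb P[|x(\tau)|>1]\le\eta\quad\text{for all }\tau\ge k .
\end{equation}
It is closed, since $x(\tau)$ depends on only finitely many values of $l$. These subsets increase with $k$ and cover $\mathcal L_\rho$. By the Baire category theorem, there are $k$ and a prefix $\pi$ of length $k$ of some member of $\mathcal L_\rho$ such that \eqref{eq:baire} holds for every member that begins with $\pi$.

Consider such an attack and $\tau\ge k$. We have $x(\tau)=\lambda^\tau(x(0)-\hat x)$, where $\hat x$ is determined by the data that the controller received before $\tau$. If $|x(\tau)|\le1$, these data leave at most $4\cdot2^{(\gamma_h-\gamma)\tau}$ possible values of $M_\tau$. Conditioning on whether this event occurs gives
\begin{equation}\label{eq:fano}
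H(M_\tau\mid\text{data of $\vC$ before }\tau)\le(\gamma_h-\gamma+\eta\gamma_h)\tau+3 .
\end{equation}

The attack in the statement is $\pi$ followed by zeros. We call its run the \emph{reference run}. For large $T$, \eqref{eq:fano} implies \eqref{eq:s3}.

Now let $t\in\{S,T\}$ and $\tau=t/\sigma$. Add to this attack a burst in the last $\lfloor\rho(\tau-k)\rfloor$ slots before $\tau$. The result lies in $\mathcal L_\rho$, because for $\tau'$ within the burst, the number of active slots before $\tau'$ is at most $\rho\tau-(\tau-\tau')\le\rho\tau'$. The burst starts between $t$ and $t+(w-\rho)\tau+k+1$. Hence the new run agrees with the reference run before $t$. Between $t$ and $\tau$, the exposed links deliver at most $R_{\mathrm a}((w-\rho)\tau+k+1)$ additional bits.

In the new run, the data of the controller before $\tau$ are determined by these additional bits and $(A^t,B^t,N^t)$. They are also determined by the additional bits, $(O^t,E^t,N^t)$, and the $r(\tau-t)$ bits sent over $O$ between $t$ and $\tau$. For large $T$, \eqref{eq:fano} therefore implies \eqref{eq:s1} and \eqref{eq:s2}.
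\end{proof}

From now on, all variables refer to the reference run. The next lemma shows that $O$ and $E$ carry fresh data at almost their full rates, while $O$ is almost free of the recent data of $p$.

\begin{lemma}\label{lem:split}
We have $H(O^T,E^T)\ge2rT-\Delta$ and $H(O^T\mid A^S,Q^T)\le8\Delta$.
\end{lemma}

\begin{proof}
Note that $\gamma_h/\sigma=2r+r/\sigma$ is the total rate of $A$, $B$, and $N$. By \eqref{eq:s2} with $t=T$,
\[
H(O^T,E^T,N^T)\ge\gamma_hT/\sigma-r(T/\sigma-T)-\Delta=3rT-\Delta .
\]
The first claim follows from $H(N^T)\le rT$.

By \eqref{eq:s1} with $t=T$, the entropy of $(A^T,B^T,N^T)$ is within $\Delta$ of its upper bound $\gamma_hT/\sigma$. Hence
\begin{equation}\label{eq:indep}
I(A^T,B^T;N^T)\le\Delta,\qquad I(A^T;B^T)\le\Delta .
\end{equation}
Put $F\triangleq(A^S,B^S)$ and $K^t\triangleq(O^t,D^t)$. The triple $(A^S,B^S,N^S)$ has entropy at most $\gamma_hT$. By \eqref{eq:s1} with $t=S$, its mutual information with $M_T$ is at least $\gamma_hT-\Delta$. Therefore
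\[
H(F\mid M_T)\le\Delta,\qquad H(F)\ge(1+\sigma)rT-\Delta\ge H(K^T)-\Delta .
\]
Together with \eqref{eq:s3}, this gives $H(F\mid K^T,N^T)\le2\Delta$. Both $F$ and $K^T$ are functions of $(A^T,B^T)$, so \eqref{eq:indep} yields $H(F\mid K^T)\le3\Delta$. Consequently,
\[
H(K^T\mid F)=H(K^T)-H(F)+H(F\mid K^T)\le4\Delta .
\]

Since $K^T$ is a function of $(A^T,Q^T)$, we also have $H(B^S\mid A^T,Q^T)\le3\Delta$. The pair $(B^S,Q^T)$ is a function of $B^T$, so \eqref{eq:indep} yields $H(B^S\mid Q^T)\le4\Delta$. Finally,
\[
H(O^T\mid A^S,Q^T)\le H(B^S\mid Q^T)+H(K^T\mid F)\le8\Delta .\qedhere
\]
\end{proof}

\subsection{Extraction of an Entropy Vector}

We now examine the window of slots $S,\dots,T-1$, which has length $W\triangleq wT$. We write $\bar X$ for the symbols of link $X$ in this window. Let $P\triangleq(A^S,Q^S)$. This variable determines all earlier traffic in the core and on $E$ and $D$. Conditioning on it therefore accounts for everything that the nodes downstream of $A$ and $Q$ have stored.

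\begin{lemma}\label{lem:core}
Let $\Psi$ be a random variable that determines $P$ and $\bar Q$. Suppose that
\begin{equation}\label{eq:corehyp}
H(\bar E\mid\Psi)\ge rW-9\Delta,\qquad H(\bar Z_j\mid\bar V_j,\Psi)\le18\Delta\quad\text{for all }j .
\end{equation}
Then $g(\alpha)\triangleq H((\bar U_{\{i\}})_{i\in\alpha}\mid\Psi)/W$ defines a vector $g\in\Gam_n$ with $\|g-h\|_\infty\le45n\Delta/W$.
\end{lemma}

\begin{proof}
The vector $Wg$ is an average of entropy vectors, so $g\in\Gam_n$.

Consider test $k$ and write $Z=\bar Z_{2k}$. Given $\Psi$, the variable $\bar E$ is a function of $Z$ and of the $(r-c_{2k})W$ bits on bypass $k$. Also, given $\Psi$, the variable $Z$ is a function of $\bar Z_{2k-1}$. Thus \eqref{eq:corehyp} implies
\begin{equation}\label{eq:test}
H(Z\mid\Psi)\ge h(\beta_k)W-9\Delta,\qquad H(Z\mid\bar V_j,\Psi)\le18\Delta\quad(j=2k-1,\,2k).
\end{equation}

For the test $(\alpha,a_\alpha,b_\alpha)$, the variable $\bar V_{2k}$ is a function of $P$ and $(\bar U_{\{i\}})_{i\in\alpha}$. Hence
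\[
Wg(\alpha)\ge I(Z;\bar V_{2k}\mid\Psi)\ge h(\alpha)W-27\Delta .
\]

For the test $(\{i\},a_\alpha,a_{\{i\}})$, \eqref{eq:test} shows that $H(Z\mid\bar U_\alpha,\Psi)$ and $H(Z\mid\bar U_{\{i\}},\Psi)$ are at most $18\Delta$. Since $H(\bar U_{\{i\}})\le h(\{i\})W$,
\[
H(\bar U_{\{i\}}\mid Z,\Psi)=H(\bar U_{\{i\}}\mid\Psi)-H(Z\mid\Psi)+H(Z\mid\bar U_{\{i\}},\Psi)\le27\Delta .
\]
It follows that $H(\bar U_{\{i\}}\mid\bar U_\alpha,\Psi)\le45\Delta$. Summing over $i\in\alpha$, we obtain $Wg(\alpha)\le H(\bar U_\alpha)+45n\Delta\le h(\alpha)W+45n\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}\,\textup{(ii)}]
We verify \eqref{eq:corehyp} for $\Psi=(P,\bar Q)$. By Lemma~\ref{lem:split}, $H(\bar O\mid\Psi)\le8\Delta$. Since $H(P)\le2rS$, the same lemma gives
\begin{equation}\label{eq:full}
H(\bar A,\bar Q\mid P)\ge H(\bar O,\bar E\mid P)\ge2rW-\Delta .
\end{equation}
Therefore
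\[
H(\bar E\mid\Psi)\ge H(\bar O,\bar E\mid P)-H(\bar Q)-H(\bar O\mid\Psi)\ge rW-9\Delta .
\]

Next, \eqref{eq:full} implies $H(\bar O\mid P)\ge rW-\Delta$ and $I(\bar A;\bar Q\mid P)\le\Delta$. The variable $\bar V_j$ is a function of $(P,\bar A)$, so
\[
I(\bar V_j;\bar O\mid P)\le I(\bar A;\bar Q\mid P)+H(\bar O\mid\Psi)\le9\Delta .
\]
Thus $H(\bar O\mid\bar V_j,P)\ge rW-10\Delta$. On the other hand, $\bar O_j$ is a function of $(\bar Z_j,\bar V_j,P)$, and hence
\[
H(\bar Z_j,\bar O\mid\bar V_j,P)\le c_jW+(r-c_j)W=rW .
\]
Subtracting, we get $H(\bar Z_j\mid\bar O,\bar V_j,P)\le10\Delta$. Adding $H(\bar O\mid\Psi)\le8\Delta$ gives $H(\bar Z_j\mid\bar V_j,\Psi)\le18\Delta$.

Lemma~\ref{lem:core} now yields $\delta(h)\le45n(\gamma_h-\gamma+\epsilon)/(w\sigma)$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Two Sensors and a Single Attacked Link}\label{sec:two}

In $G_h$, the threat to the links $A$ and $B$ keeps the data of $p$ and $q$ independent. If these data come from separate sensors, an attack on $E$ alone is enough.

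Consider the plant $x_i(t+1)=\lambda_ix_i(t)+u_i(t)$, $i=1,2$, with $\gamma_i\triangleq\log|\lambda_i|>0$. One controller node chooses both inputs. There are two sensor nodes, and sensor $i$ observes $x_i$. Through the plant, each sensor can thus learn whatever the controller has received. Form $G'_h$ from $G_h$ by deleting $B$ and $N$. Let $\vP$ be sensor $1$, let $q$ be sensor $2$, and let $E$ be the only exposed link.

\begin{theorem}\label{thm:two}
Fix a rational $w\in(0,1)$ and let $h$ be admissible. All plants with $\gamma_1<\sigma r$ and $\gamma_2<r$ are stabilizable over $G_h'$ against $\Lambda_w$ if and only if $h\in\Gam_n$. Consequently, for networks with two sensors and one exposed link, it is undecidable whether all plants with $\gamma_1,\gamma_2$ below two given integers are stabilizable against $\Lambda_w$.
\end{theorem}

\begin{proof}
If $h\in\Gam_n$, the protocol of Section~\ref{sec:net} delivers $\sigma rt-o(t)$ bits from sensor $1$ and $rt-o(t)$ bits from sensor $2$. Lemma~\ref{lem:streams} applies to each coordinate.

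For the converse, let $\xi_i=x_i(0)$ be independent and uniform on $[0,1)$. Let $M_t$ consist of the first $\sigma rt$ digits of $\xi_1$ and the first $rt$ digits of $\xi_2$. We repeat the proof of Lemma~\ref{lem:run}, using the maximum norm in \eqref{eq:baire} and counting possible digits in both coordinates in \eqref{eq:fano}. With $\Delta=((1+\sigma)r-\gamma_1-\gamma_2+\epsilon)T/\sigma$, this gives a reference run in which, for $t\in\{S,T\}$,
\[
H(M_{t/\sigma}\mid O^t,E^t)\le r(t/\sigma-t)+\Delta,\qquad H(M_T\mid K^T)\le\Delta .
\]
By hypothesis, $\Delta/W$ can be made arbitrarily small. It therefore suffices to verify \eqref{eq:corehyp} for $\Psi=(P,K^T,\xi_2)$. This variable determines the observations of sensor $2$, and hence $\bar Q$.

Since $H(K^T)\le(1+\sigma)rT=H(M_T)$, we have $H(K^T\mid M_T)\le\Delta$. Moreover, $H(M_T\mid P)\le rW+\Delta$ and $H(P)\le2rS$. With the constraints above, we obtain
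\begin{gather*}
H(P,K^T)\le rT+rS+2\Delta,\qquad H(P,K^T,\bar E)\ge2rT-\Delta,\\
I(P,K^T;\xi_2)\ge rT-\Delta .
\end{gather*}
By induction on time, $\xi_1$ and $Q^t$ determine all traffic before $t$. Any part $\Theta$ of this traffic thus satisfies $I(\Theta;\xi_2)\le H(\Theta\mid\xi_1)\le rt$, where the first inequality uses the independence of $\xi_1$ and $\xi_2$. It follows that
\begin{align*}
H(\bar E\mid\Psi)&=H(P,K^T,\bar E\mid\xi_2)-H(P,K^T\mid\xi_2)\\
&\ge(rT-\Delta)-(rS+3\Delta)=rW-4\Delta,\\
H(K^T\mid P,\xi_1)&\ge(rT-\Delta)-rS=rW-\Delta .
\end{align*}
As $\bar D$ is a function of $(P,\bar E)$, the first bound also gives $H(\bar D\mid P)=I(\bar D;\bar E\mid P)\le4\Delta$.

Fix $j$ and put $\Sigma\triangleq\sum_{t=S}^{T-1}H(V_j(t)\mid V_j^t,K^t,P)$. Given $V_j^{t+1}$ and $Z_j^t$, the pair $(Z_j(t),O(t))$ has entropy at most $r$, since $Z_j(t)$ then determines $O_j(t)$. Conditioning first on $\bar D$ and applying the chain rule in time, we get
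\[
H(\bar V_j,\bar Z_j,K^T\mid P)\le4\Delta+\Sigma+rW .
\]
Furthermore, $V_j^{t+1}$ is a function of $(\xi_1,K^t)$. The chain rule therefore gives
\[
H(\bar V_j,K^T\mid P)\ge\Sigma+H(K^T\mid P,\xi_1)\ge\Sigma+rW-\Delta .
\]
Subtracting, we find $H(\bar Z_j\mid\bar V_j,\Psi)\le5\Delta$. Lemma~\ref{lem:core} now implies $\delta(h)=0$. Undecidability follows as in Theorem~\ref{thm:main}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

In this section we apply Theorem~\ref{thm:bounds} with small values of $n$. None of these consequences uses Theorem~\ref{thm:yashfe}.

\subsection{Random and Malicious Losses of the Same Ratio}

Let $w=1/2$, $n=2$, $h(\{1\})=h(\{2\})=1$, and $h(\{1,2\})=3$. Then $r=18$ and $\gamma_h=36$. Subadditivity of entropy gives $\delta(h)\ge1/3$, so
\[
C(G_h,1/2)\le36-\tfrac1{1080}.
\]
Under random losses of ratio $1/2$ on the same four links, every plant with $\gamma<36$ is stabilizable. This remains so if the four links always fail together. The strict gap is therefore due only to the attacker's freedom of timing.

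\subsection{Failure of Linear Programming Formulas}

For $n=4$, the graph of $G_h$ does not depend on $h$, and both the link rates and $\gamma_h$ are linear in $h$. We use the fact that $\Gam_4$ has nonempty interior. Indeed, it contains the $15$ linearly independent vectors $\alpha\mapsto\mathbf 1[\alpha\cap\beta\ne\emptyset]$.

\begin{proposition}
Fix a rational $w\in(0,1)$. On this graph, the threshold is not the minimum of finitely many linear functions of the link rates.
\end{proposition}

\begin{proof}
Otherwise, the condition $C(G_h,w)\ge\gamma_h$ would define a polyhedral cone of nonnegative vectors $h$. By Theorem~\ref{thm:bounds} and scaling, this cone and $\Gam_4$ would have the same positive rational points. Both would then have nonempty interior, and each would be the closure of these points. Hence they would coincide. This contradicts the theorem of Mat\'u\v s \cite{matus} that $\Gam_4$ is not polyhedral.
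\end{proof}

In particular, no weighted cut condition gives the threshold, and neither does any linear flow program with the link rates as its capacities.

\subsection{Necessity of Nonlinear Relays}

We say that a protocol has \emph{binary linear relays} if, for fixed failures and seed, every node other than $\vP$ and $\vC$ sends $\mathbb F_2$-affine functions of the bits it has received. This covers forwarding with retransmission and linear network coding over binary extension fields. The plant and controller nodes remain unrestricted.

\begin{proposition}
Fix a rational $w\in(0,1)$. There are an admissible $h$ with $n=4$ and $\epsilon_0>0$ such that every plant with $\gamma\le\gamma_h$ is stabilizable over $G_h$ against $\Lambda_{<w}$, but none with $\gamma>\gamma_h-\epsilon_0$ is stabilizable with binary linear relays.
\end{proposition}

\begin{proof}
The dimensions of sums of four subspaces satisfy Ingleton's inequality \cite{ingleton}, which in entropy notation reads
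\[
I(\xi_1;\xi_2)\le I(\xi_1;\xi_2\mid\xi_3)+I(\xi_1;\xi_2\mid\xi_4)+I(\xi_3;\xi_4).
\]
A well-known violation is given by independent fair bits $\xi_3,\xi_4$ with $\xi_1=\xi_3\wedge\xi_4$ and $\xi_2=\xi_3\vee\xi_4$. A nearby rational interior point of $\Gam_4$ also violates it, and we scale this point to an admissible $h$. The first claim follows from Theorem~\ref{thm:bounds}\,(i).

Now apply Section~\ref{sec:conv} to a stabilizing protocol with binary linear relays. Given $P$, each $\bar U_{\{i\}}$ is an affine function of $\bar A$, whose linear part depends only on the seed. By \eqref{eq:full}, $H(\bar A\mid\Psi)\ge rW-\Delta$. Hence $Wg(\alpha)$ is within $\Delta$ of the expected rank of the linear parts with $i\in\alpha$, taken together. So $h$ lies within $46n(\gamma_h-\gamma+\epsilon)/(w\sigma)$ of the closed half-space defined by Ingleton's inequality, for every $\epsilon>0$. This bounds $\gamma_h-\gamma$ away from zero.
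\end{proof}

\section{Conclusion}\label{sec:concl}

We studied stabilization over finite-rate multi-hop networks under attacks that are limited only in the long-run average. Although every loss is detected and there is a single control loop, the threshold can encode membership in the cone of entropy vectors. As a result, stabilizability of a scalar plant against attacks of ratio less than $w$ is undecidable. Every algorithmically decidable sufficient condition for it is therefore conservative on some network.

The proof uses a plant without disturbance and an attacker who can save its budget. It does not cover attacks that are constrained on every time window as in \cite{dt}. The gaps that we prove are small, and we do not show that the threshold is hard to approximate. The size of the largest possible gap remains open.

\appendix
\section{Proofs of Lemmas~\ref{lem:queue} and \ref{lem:streams}}

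\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Suppose that bits removed in block $L$ are delivered by the end of block $L+b$. Let $L^*$ be the largest index such that block $L^*+b$ ends before slot $t$. Let $L'\le L^*$ be the last block in which all waiting bits were removed. It exists because the queue is initially empty. Then
\[
n_{\mathrm{out}}(t)\ge n_{\mathrm{in}}(t_{L'})+\mu(t_{L^*+1})-\mu(t_{L'+1})-\sum_{L\le L^*}\varepsilon_L .
\]
We have $L^*\le\sqrt{2t}$, so the last sum is $o(t)$. Both $t-t_{L^*+1}$ and $t_{L'+1}-t_{L'}$ are $O(\sqrt t)$. The claim follows with $t'=t_{L'}$. The finitely many $t$ for which $L^*$ does not exist are covered by adding a constant to $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:streams}]
Replace each $\bar n_i$ by the running maximum of $\max\{0,\lceil\bar n_i\rceil\}$. The hypotheses still hold, since $n_i$ is integer-valued, nondecreasing, and unbounded.

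The plant node forms a bit string consisting of a self-delimiting code for $\lfloor x(0)\rfloor$, followed by the binary digits of the fractional part of $x(0)$. The positions of the string are allocated in advance. For $t=1,2,\dots$, the next unallocated positions are given to the streams until stream $i$ holds $\bar n_i(t)$ positions.

For all large $t$, the controller then knows the first $m(t)\triangleq\sum_i\bar n_i(t)$ bits. Its estimate $\hat x_t$, formed from the longest known prefix, satisfies $|x(0)-\hat x_t|\le c\,2^{-m(t)}$, where $c$ depends only on $x(0)$. With $\hat x_{-1}=0$ and $u(t)=-\lambda^{t+1}(\hat x_t-\hat x_{t-1})$, we obtain $x(t+1)=\lambda^{t+1}(x(0)-\hat x_t)$. This tends to zero because $m(t)-\gamma t\to\infty$.
\end{proof}

\end{document}
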